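# Universality of the Gaussian Quasi-Maximum Likelihood Approach for Independent Vector Analysis Beyond the Small-Errors Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Independent Vector Analysis (IVA), the Gaussian Quasi-Maximum Likelihood Estimate (QMLE) treats the sources as Gaussian with presumed, possibly wrong, covariance matrices. Weiss, Cheema, Haardt and Yeredor found that its asymptotic Interference-to-Source Ratios (ISRs) depend on the sources only through their covariances. Their theorem concerns a fixed number $K$ of sources and rests on a first-order expansion. We prove that this universality persists when $K$ is as large as a constant multiple of the sample size $T$. For sources obtained by linear filtering of independent innovations with $4+\epsilon$ moments, the ISRs agree on average with those of Gaussian sources up to a relative error $O(T^{-\epsilon/3})$, uniformly in $K$. We also show that no first-order analysis can give this result. With correct covariances, the average ISR exceeds its first-order prediction, the Gaussian induced Cramér–Rao bound, by a relative amount of order $K/T$, up to the same error. In this range the bound is therefore asymptotically attained if and only if $K/T\to0$.

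## I. Introduction

Blind source separation recovers independent signals from unknown linear mixtures. IVA treats $M$ such problems jointly and allows corresponding sources in different datasets to be dependent. For Gaussian sources with known temporal covariances, the likelihood equations form the extended "Sequentially Drilled" Joint Congruence (SeDJoCo) problem [2], whose single-dataset form goes back to Pham and Garat [3]. Solving these equations with guessed covariances, for sources that need not be Gaussian, gives the Gaussian QMLE.

The main theorem of Weiss *et al.* [1] states that the asymptotic ISR of this estimate is determined by the true and presumed covariances. The reason is that the linearized interference coefficients are bilinear forms in two independent sources, so their variances involve no fourth cumulants. Related fixed-dimension results were obtained by Lahat and Jutten [4] and by Miettinen *et al.* [5].

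For growing dimension, Auddy and Yuan [6] study the separation of i.i.d. non-Gaussian sources. The closest second-order work is that of Bi *et al.* [7], on Gaussian sources whose variances change between environments. They obtain minimax rates up to constants, using a pencil estimator for which order $K\log K$ samples suffice when the sources are well separated. Their formulas for joint diagonalization are first-order ones. Universality in proportional dimension is known for empirical risk minimization [8], but we know of no such result for the present problem.

When $K$ is proportional to $T$, there are of order $T^2$ unknowns, the objective is not convex, and the total interference at a typical output does not vanish. Higher-order terms of the expansion then matter, and they do involve higher moments of the sources. Our contributions are the following.

- **Universality for $K\le\gamma T$** (Theorem 1). A separating solution exists with high probability, and its ISRs agree on average with the Gaussian ones at a rate that does not depend on $K$. The presumed covariances may be wrong.
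- **The exact range of first-order theory** (Theorem 2). With correct covariances, the relative excess over the induced Cramér–Rao Lower Bound (iCRLB) [9], [2] is of order $K/T$. Thus universality outlasts the approximation from which it was derived in [1].
- **Global optimality** (Proposition 1). Under an eigenvalue condition, the solution we analyze is the global maximizer of the quasi-likelihood.

The proofs use Lindeberg's replacement method (see [10]), the four-moment matching idea of Tao and Vu [11], and the entropy method [12]. The main task is to control the nonlinear solution in operator norm, which we do by adding one source at a time.

Section II sets up the problem, Section III states the results and Section IV gives an example. The two theorems are proved in the appendices.

### A. Notations and Preliminaries

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$. Linear maps between matrix spaces are normed with respect to $\|\cdot\|_F$. The operators $\operatorname{Diag}$ and $\operatorname{Off}$ keep the diagonal and off-diagonal parts, and $\operatorname{Bdiag}$ forms a block-diagonal matrix. The vectors $e_k$ are the standard basis, and $\mathbf 1$ is the all-ones vector.

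Let $\mathbb G$ and $\mathbb Y$ be the spaces of block-diagonal matrices with $M$ blocks of size $K\times K$ and $K\times T$, respectively. *Row group $k$* of such a matrix is the vector formed by the $k$-th rows of its $M$ blocks. Throughout, $\eta=K/T$. Positive constants $c,C$ may change from line to line and depend only on the parameters $M,\Lambda,\epsilon,\rho$ introduced below.

## II. Problem Formulation and the Solution

### A. The Quasi-Likelihood Equations

We observe $X^{(m)}=A^{(m)}S^{(m)}\in\mathbb R^{K\times T}$, $1\le m\le M$, with unknown invertible $A^{(m)}$. Let $s_k\in\mathbb R^{MT}$ stack the $k$-th rows of $S^{(1)},\dots,S^{(M)}$. The $s_k$ are independent and centered, with covariances $C_k$. The presumed inverse covariances are deterministic matrices $P_k\succ0$. Superscripts $(m,\ell)$ denote $T\times T$ blocks.

With $\widehat Q_k^{(m,\ell)}=T^{-1}X^{(m)}P_k^{(m,\ell)}X^{(\ell)\top}$, the extended SeDJoCo equations for the demixing matrices are
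$$\sum_{\ell}B^{(m)}\widehat Q_k^{(m,\ell)}B^{(\ell)\top}e_k=e_k\qquad\text{for all }k,m.\tag{1}$$
Put $G=\operatorname{Bdiag}(B^{(m)}A^{(m)})\in\mathbb G$ and $Z=T^{-1/2}\operatorname{Bdiag}(S^{(m)})\in\mathbb Y$. Let $\mathcal P:\mathbb Y\to\mathbb Y$ multiply row group $k$ by $P_k$, and set $\mathcal Q_Z(X)=\mathcal P(XZ)Z^\top$ for $X\in\mathbb G$. The operator $\mathcal Q_Z$ is self-adjoint and acts on each row group separately. Equations (1) become
$$F(G,Z)\triangleq\mathcal Q_Z(G)-G^{-\top}=0.\tag{2}$$
They describe the stationary points of the normalized negative quasi-log-likelihood
$$J(G)=\tfrac12\langle G,\mathcal Q_Z(G)\rangle-\log|\det G|.$$

### B. Scaling and Assumptions

Define $\Phi_{kj}\in\mathbb R^{M\times M}$ by $(\Phi_{kj})_{m\ell}=T^{-1}\operatorname{Tr}(P_k^{(m,\ell)}C_j^{(\ell,m)})$. The operator $\bar{\mathcal Q}=\mathbb E\mathcal Q_Z$ multiplies the vector $(X^{(m)}_{kj})_m$ by $\Phi_{kj}$. With $D_x=\operatorname{diag}(x)\otimes I_T$ we have $x^\top\Phi_{kj}x=T^{-1}\operatorname{Tr}(P_kD_xC_jD_x)$, so $\Phi_{kj}\succ0$ when $C_j\succ0$.

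A diagonal $G$ solves the averaged equations exactly when, for each $k$, the vector $d=(G_{kk}^{(m)})_m$ satisfies $d_m(\Phi_{kk}d)_m=1$ for all $m$. Solvability for general $M$ was left open in [1], but this is a classical scaling problem [13]. The function $\frac12d^\top\Phi_{kk}d-\sum_m\log d_m$ is strictly convex and coercive on $(0,\infty)^M$, and its minimizer is the unique positive solution.

We absorb these scales into the sources, which does not change the ISRs. Hence, from now on,
$$\Phi_{kk}\mathbf 1=\mathbf 1,\qquad\text{that is,}\qquad\bar{\mathcal Q}(I)=I.$$
Fix $\Lambda\ge7$ and $\epsilon\in(0,1]$, and assume:

1. **(A1)** The eigenvalues of all $C_k$ and $P_k$ lie in $[\Lambda^{-1},\Lambda]$.
2. **(A2)** For $i\ne j$, the matrix $H_{ij}=\begin{bmatrix}\Phi_{ij}&I\\ I&\Phi_{ji}\end{bmatrix}$ satisfies $\|H_{ij}^{-1}\|\le\Lambda$.
3. **(A3)** $s_k=\sum_{\alpha\in I_k}w_\alpha a_\alpha$, with disjoint finite or countable sets $I_k$ and deterministic vectors $a_\alpha$. The innovations $w_\alpha$ are independent, with mean $0$, variance $1$ and $\mathbb E|w_\alpha|^{4+\epsilon}\le\Lambda$.

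Neither stationarity nor a decay rate for the correlations is required. Assumption (A2) quantifies the full-rank property of the Jacobian used in [1]. Assumption (A3) includes the filtered Gaussian, uniform, Bernoulli and Laplace noises simulated there.

### C. The Separating Solution

Write $G=I+E$, and define
$$\Delta=\mathcal Q_Z-\bar{\mathcal Q},\qquad\mathcal H(X)=\bar{\mathcal Q}(X)+X^\top,\qquad\mathcal N(E)=G^{-\top}-I+E^\top=(E^\top)^2G^{-\top}.$$
The operator $\mathcal H$ is the direct sum of the blocks $H_{ij}$, $i<j$, and $\Phi_{kk}+I$. It commutes with $\operatorname{Off}$, and $\|\mathcal H^{-1}\|\le\Lambda$. Also $\|\bar{\mathcal Q}\|\le\Lambda^2$. Equation (2) is equivalent to $E=\mathcal T(E)$, where
$$\mathcal T(E)=E-\mathcal H^{-1}F(I+E,Z)=-\mathcal H^{-1}\big(\Delta(I+E)-\mathcal N(E)\big).\tag{3}$$
Fix any $\rho\in(0,1/(40M\Lambda)]$.

**Lemma 1 (Local solution).** *Let $\|\Delta\|\le5\rho$. Then $\mathcal T$ is $\frac12$-Lipschitz in Frobenius norm on $\{\|E\|\le5\rho\}$, so (2) has at most one solution there. If $\|G^\circ-I\|\le4\rho$ and $2\Lambda\|F(G^\circ,Z)\|_F\le\rho$, then iterating $\mathcal T$ from $G^\circ-I$ yields such a solution, and*
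$$\|G-G^\circ\|_F\le2\Lambda\|F(G^\circ,Z)\|_F.$$
*The same holds for complex matrices, with unconjugated transposes.*

*Proof.* We have $\mathcal N(E)-\mathcal N(E')=(E-E')^\top-G^{-\top}(E-E')^\top G'^{-\top}$. If $\|E\|,\|E'\|\le s\le1/8$, its Frobenius norm is at most $((1-s)^{-2}-1)\|E-E'\|_F\le3s\|E-E'\|_F$. The Lipschitz constant of $\mathcal T$ is thus at most $20\Lambda\rho\le\frac12$. Apply the contraction principle on the stated Frobenius ball. ∎

Let $\Omega$ be the event that $\|\Delta\|\le5\rho$ and (2) has a solution with $\|E\|\le5\rho$. On $\Omega$, the symbols $G$ and $E$ refer to this solution, and we put $R=(\operatorname{Diag}G)^{-1}\operatorname{Off}G$. With $\pi^{(m)}_{ij}=\operatorname{Tr}C_j^{(m,m)}/\operatorname{Tr}C_i^{(m,m)}\in[\Lambda^{-2},\Lambda^2]$, define
$$\mathrm{ISR}_{ij}^{(m)}=\pi_{ij}^{(m)}\,\mathbb E\big[(R_{ij}^{(m)})^2\,1_\Omega\big].$$
This is the ISR of [1], with the choice of the separating root made explicit. Its average over the $MK(K-1)$ triples $(m,i,j)$, $i\neq j$, is denoted $\mathrm{ISR}_{\rm norm}$.

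## III. Performance Analysis

### A. The First-Order Term

Let $E_1=\mathcal T(0)=-\mathcal H^{-1}\Delta(I)$ and $L=\operatorname{Off}E_1$. On $\Omega$, the proof of Lemma 1 gives
$$\|E\|_F\le2\|E_1\|_F,\qquad\|E-E_1\|_F+\|R-L\|_F\le C(\|\Delta\|+\|E\|)\|E_1\|_F.\tag{4}$$

Fix $i\ne j$. Let $\Pi_m=e_me_m^\top\otimes I_T$, $N_m=P_i\Pi_m$ and $N_{M+m}=\Pi_mP_j$. The $(i,j)$ and $(j,i)$ entries of the blocks of $\Delta(I)$ form the vector $q_{ij}=(T^{-1}s_i^\top N_as_j)_{a\le2M}$. The corresponding entries of $L$ form $-H_{ij}^{-1}q_{ij}$. The first-order prediction of the ISR is therefore
$$\mathrm{ISR}^{{\rm lin},(m)}_{ij}=\frac{\pi_{ij}^{(m)}}{T}\big[H_{ij}^{-1}\Sigma_{ij}H_{ij}^{-1}\big]_{mm},\qquad(\Sigma_{ij})_{ab}=\frac1T\operatorname{Tr}(N_aC_jN_b^\top C_i).\tag{5}$$

Each of these numbers lies in $[c/T,C/T]$. For the lower bound, note that $\sigma=s_i^\top C_i^{-1}\Pi_ms_j$ satisfies $\mathbb E[\sigma q_{ij}]=H_{ij}e_m$. Hence $\mathbb E[\sigma L_{ij}^{(m)}]=-1$, while $\mathbb E\sigma^2\le\Lambda^2T$.

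If $P_k=C_k^{-1}$ for all $k$, then $\Sigma_{ij}=H_{ij}$. In that case $TH_{ij}$ is a diagonal block of the block-diagonal Gaussian Fisher information, and (5) is the Gaussian iCRLB.

### B. The Resulting ISR

Let $\mathrm{ISR}^{\rm G}$ be the array of ISRs for Gaussian sources with the same covariances and the same $P_k$. It is a function of $\{C_k\}$ and $\{P_k\}$ alone. We compare arrays on their natural scale $1/T$:
$$\operatorname{dist}(x,y)=\frac{T}{MK(K-1)}\sum_m\sum_{i\ne j}\big|x_{ij}^{(m)}-y_{ij}^{(m)}\big|.$$

**Theorem 1 (Universal ISR up to proportional dimension).** *There are $\gamma,C>0$, depending only on $M,\Lambda,\epsilon,\rho$, such that under (A1)–(A3), whenever $2\le K\le\gamma T$:*

*(a)* $\Pr(\Omega)\ge1-C(K/T)\,T^{-\epsilon/3}$;

*(b)* $\operatorname{dist}(\mathrm{ISR},\mathrm{ISR}^{\rm G})\le CT^{-\epsilon/3}$;

*(c)* $\operatorname{dist}(\mathrm{ISR},\mathrm{ISR}^{\rm lin})\le C\big(\sqrt{K/T}+T^{-\epsilon/3}\big)$.

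*Proof.* See Appendices A–C. ∎

The bound in (b) tends to zero even when $K/T$ does not. The next theorem shows that the distance in (c) does not behave this way.

**Theorem 2 (Excess over the Gaussian iCRLB).** *Assume also that $P_k=C_k^{-1}$ for all $k$. After decreasing $\gamma$ if necessary, for $2\le K\le\gamma T$,*
$$c\frac KT-CT^{-\epsilon/3}\le\frac{\mathrm{ISR}_{\rm norm}}{\mathrm{iCRLB}_{\rm norm}}-1\le C\frac KT+CT^{-\epsilon/3}.$$
*In particular, as $T\to\infty$ in this range, the ratio tends to $1$ if and only if $K/T\to0$.*

*Proof.* See Appendix D. ∎

### C. Two Complements

**Proposition 1 (Global optimality).** *Suppose that for some $\delta>0$ and all $j\ne k$, we have $\Phi_{kj}\succeq(1+\delta)I$, and $\Phi_{kk}\succeq(1+\delta)I$ on $\mathbf 1^\perp$. Take $\rho\le\delta/(40\Lambda^2)$. Then, on $\Omega$, $G$ is the global minimizer of $J$, unique up to the sign of each row group.*

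*Proof.* Put $Y=GZ$. Since $\mathcal Q_Y(X)=\mathcal Q_Z(XG)G^\top$, we have $\mathcal Q_Y(I)=I$ and $\|\mathcal Q_Y-\bar{\mathcal Q}\|\le20\Lambda^2\rho<\delta$. On each row group, $\mathcal Q_Y$ thus has the eigenvalue $1$, and its second smallest eigenvalue exceeds $1$ by Weyl's inequality. Therefore
$$J(XG)-J(G)\ge\tfrac12(\|X\|_F^2-KM)-\log|\det X|\ge0.$$
Equality forces $X$ to be orthogonal, with each row group proportional to that of $I$. ∎

For fixed $K$, (A3) can be replaced by a cumulant condition weaker than Condition 3 of [1, Lemma 1], and the conclusion holds entry by entry.

**Proposition 2 (Fixed dimension).** *Let $K$ be fixed and assume (A1) and (A2). Suppose that $\max_a\sum_{b,c,d}|\operatorname{cum}(s_k[a],s_k[b],s_k[c],s_k[d])|$ is bounded in $T$ for every $k$. Then $\Pr(\Omega)\to1$, and $T(\mathrm{ISR}-\mathrm{ISR}^{\rm lin})\to0$ entrywise.*

*Proof.* The entries of $\Delta$ have variance $O(1/T)$. By Lemma 1 and (4), $\Pr(\Omega)\to1$ and $\sqrt T(R1_\Omega-L)\to0$ in probability.

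Let $\kappa$ be the largest modulus of the forms $T^{-1}s_j^\top\Pi_mP_i\Pi_\ell s_i$, $i\ne j$. The cumulant bound gives $\mathbb E(x^\top s_k)^4=O(\|x\|^4)$, so independence gives $\mathbb E\kappa^4=O(T^{-2})$. On $\Omega$, Lemma 1 yields
$$\|\operatorname{Off}E\|_F\le\|\operatorname{Off}\mathcal T(\operatorname{Diag}E)\|_F+\tfrac12\|\operatorname{Off}E\|_F,$$
and the first term on the right is $O(\kappa)$. Also $\|L\|_F=O(\kappa)$. Hence $\sqrt T(R1_\Omega-L)$ is bounded in $L^4$, and so tends to zero in $L^2$. ∎

## IV. An Example

The assumptions can hold uniformly with $K$ proportional to $T$. Let $T$ be a power of two, and let $h_1,\dots,h_K$, $K<T$, be orthogonal zero-sum $\pm1$ sequences (Walsh sequences). Let $\Theta$ be an $M\times M$ correlation matrix with a common off-diagonal entry in $(0,1)$. For $a,a'\in(0,1)$ put
$$C_k=\Theta\otimes\operatorname{diag}(\mathbf 1+ah_k),\qquad P_k=\frac{\Theta^{-1}\otimes\operatorname{diag}(\mathbf 1-a'h_k)}{1-aa'}.$$
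The presumed model is correct exactly when $a'=a$.

The matrix $\Phi_{kk}$ is the entrywise product of $\Theta$ and $\Theta^{-1}$, which equals $I+\mu(MI-\mathbf 1\mathbf 1^\top)$ for some $\mu>0$. For $j\ne k$ we have $\Phi_{kj}=\Phi_{kk}/(1-aa')$, so $H_{kj}\succeq\frac{aa'}{1-aa'}I$. Thus (A1), (A2) and the condition of Proposition 1 hold with constants independent of $K$ and $T$. For this family, Theorem 1 describes the global QMLE, and so does Theorem 2 when $a'=a$.

## V. Conclusion

The separation performance of the Gaussian QMLE is governed by second-order statistics even when the number of sources is a fixed fraction of the sample size. The first-order formula, by contrast, is in general accurate only for $K=o(T)$. For growing $K$, our results concern linearly generated sources, fixed $M$, and accuracy averaged over source pairs. We have not determined the largest admissible $\gamma$, or a closed form for the common ISR when $K/T$ has a positive limit.

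## Appendix A: Deterministic Estimates

Throughout the appendices $K\le\gamma T$ with $\gamma$ small, so $T\ge1/\gamma$ is large. The sets $I_k$ are taken finite; Appendix C removes this restriction.

Write $Z=\sum_\alpha w_\alpha U_\alpha$, where $U_\alpha$ is supported on row group $k$ for $\alpha\in I_k$. Let $u_\alpha=\|U_\alpha\|_F$, and let $\partial_\alpha$ be the derivative in the direction $U_\alpha$. Since $\sum_{I_k}a_\alpha a_\alpha^\top=C_k$,
$$\sum_\alpha\langle Y,U_\alpha\rangle^2\le\frac\Lambda T\|Y\|_F^2,\qquad u_\alpha^2\le\frac\Lambda T,\qquad\sum_{\alpha\in I_k}u_\alpha^r\le CT^{1-r/2}\quad(2\le r\le6).\tag{6}$$

Regard $\Omega$ as a subset of $\mathbb Y$. On it, viewing $\Delta$ as a matrix of order $MK^2$, put
$$V=\mathcal P(GZ),\qquad\Gamma=\operatorname{Bdiag}\big(\Delta,\,E,\,\operatorname{Off}(VV^\top)\big),\qquad\xi=\min(\|\Gamma\|,4\rho).$$
Outside $\Omega$ put $\xi=4\rho$. Call $Z$ *regular* if $\xi(Z)<4\rho$, and let $\tilde\xi=\min(\xi,3\rho)$.

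We shall use the following *sign symmetry*. If $D$ changes the sign of one row group, then $Z\mapsto DZ$ sends $G$ to $DGD$ and $V$ to $DV$, and conjugates $\Gamma$ by an orthogonal matrix.

**Lemma 2 (Stability).** *There is a constant $r_0>0$ with the following property. At a regular $Z$ we have $\|Z\|+\|V\|\le C$, and the solution extends holomorphically to $Z+U$ for complex $U\in\mathbb Y$ with $\|U\|_F<r_0$. The increments of $G,V,VV^\top,R$ in Frobenius norm, and of $\Gamma$ in operator norm, are at most $C\|U\|_F$. Moreover, $\xi$ is $C$-Lipschitz on all of $\mathbb Y$.*

*Proof.* Since $\langle X,\mathcal Q_Z(X)\rangle\ge\Lambda^{-1}\|XZ\|_F^2$,
$$\|Z\|^2\le\Lambda(\Lambda^2+\|\Delta\|).\tag{7}$$
Each row group of $V$ has norm at most $\Lambda\sqrt M\|GZ\|\le C$. So $\|\operatorname{Diag}(VV^\top)\|\le C$, and regularity gives $\|V\|\le C$.

For $\|U\|_F\le1$ the increment of $\Delta$ is at most $C\|U\|_F$. So is the Frobenius norm of
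$$F(G,Z+U)=\mathcal P(GU)(Z+U)^\top+VU^\top.$$
Lemma 1 therefore applies for small $U$. Its iterates are holomorphic in $U$ and converge uniformly. This proves the claim for $G$. The other bounds follow from $\|XY\|_F\le\|X\|\|Y\|_F$.

Finally, two points at distance less than $r_0$ either both have $\xi=4\rho$, or one of them is regular and the bound for $\Gamma$ applies. Subdividing segments gives the global Lipschitz bound. ∎

For discrete innovations a Lipschitz bound is not enough, and we need the following estimate. Set $b=\sqrt{2\Lambda}$.

**Lemma 3 (Finite differences).** *Let $f$ be $\langle X,E\rangle$, $\langle X,VV^\top\rangle$ or $\langle X,\Delta(X')\rangle$, where $\|X\|_F,\|X'\|_F\le1$. At every regular $Z$,*
$$\sum_\alpha\sup_{|x|\le2b}\big(f(Z+xU_\alpha)-f(Z)\big)^2\le C/T.$$

*Proof.* Expand to second order in $x$. By Lemma 2 and Cauchy's estimate, the remainder is $O(u_\alpha^3)$, and $\sum u_\alpha^6\le CK/T^2\le C/T$. Lemma 2 and (6) also give $\sum(\partial_\alpha f)^2\le C/T$. It remains to bound $\sum(\partial_\alpha^2f)^2$.

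Call a family $(Y_\alpha)$ of matrices, with at most $MT$ rows and columns, *flat* if $\sum_\alpha\langle X,Y_\alpha\rangle^2\le(C/T)\|X\|_F^2$ for all $X$. This implies $\|Y_\alpha\|_F^2\le C/T$. Flatness is preserved by sums and by bounded linear maps not depending on $\alpha$. It is also preserved by products. Indeed, if $x_l$ are the columns of $X$,
$$\sum_\alpha\langle X,Y_\alpha Y'_\alpha\rangle^2\le\frac CT\sum_\alpha\|Y_\alpha^\top X\|_F^2=\frac CT\sum_{n,l}\sum_\alpha\langle x_le_n^\top,Y_\alpha\rangle^2\le\frac CT\cdot MT\cdot\frac CT\|X\|_F^2.$$

The families $U_\alpha$, $G_\alpha=\partial_\alpha G$ and $\partial_\alpha V$ are flat by (6) and Lemma 2. Differentiating (2) twice gives
$$D_GF[\partial_\alpha^2G]=2G^{-\top}G_\alpha^\top G^{-\top}G_\alpha^\top G^{-\top}-2\mathcal P(G_\alpha U_\alpha)Z^\top-2(\partial_\alpha V)U_\alpha^\top.$$
By Lemma 1, $\|(D_GF)^{-1}\|\le2\Lambda$, so $\partial_\alpha^2G$ is flat. Then so are $\partial_\alpha^2V=\mathcal P((\partial_\alpha^2G)Z+2G_\alpha U_\alpha)$ and $\partial^2_\alpha(VV^\top)$. This settles the first two choices of $f$.

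For the third, let $X_{\cdot k}$ collect the $k$-th columns of the blocks of $X$. For $\alpha\in I_k$,
$$|\partial_\alpha^2f|=2|\langle XU_\alpha,\mathcal P(X'U_\alpha)\rangle|\le Cu_\alpha^2\|X_{\cdot k}\|_F.$$
Square and sum, using (6). ∎

**Lemma 4 (Smooth cutoff).** *There is a smooth $\Psi:\mathbb Y\to[0,1]$, invariant under sign changes of row groups, that equals $1$ on $\{\xi\le2\rho\}$ and $0$ on $\{\xi\ge3\rho\}$. Its derivatives of order $r\le6$ in unit directions are bounded by $C\log^rT$.*

*Proof.* The order of $\Gamma$ is at most $3MT^2$. Choose an integer $p=O(\log T)$ with $3MT^2(2/3)^{2p}\le\frac12$, and set $\theta=(3\rho)^{-2p}\operatorname{Tr}[(\Gamma\Gamma^\top)^p]$. Take a smooth $h$ with values in $[0,1]$, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Put $\Psi=h(\theta)$ at regular points and $\Psi=0$ elsewhere.

Only the derivative bound needs proof, and only where $\theta(Z)\le1$. For matrices of this order, the Schatten $2p$-norm is at most $3/2$ times the operator norm. Hölder's inequality and Lemma 2 thus give $|\theta(Z+U)|\le(1+C\|U\|_F)^{2p}\le C$ for complex $U$ with $\|U\|_F\le c/p$. Apply Cauchy's estimates and the chain rule. ∎

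We use two types of observables $f$, each with a local size $\mathsf A$:

- $f=\operatorname{Off}E$ or $f=\operatorname{Off}(VV^\top)$, with $\mathsf A=1$;
- $f=f_\omega\triangleq\sum_{m,\,i\ne j}\omega_{ij}^{(m)}(R_{ij}^{(m)})^2$, where $|\omega_{ij}^{(m)}|\le\Lambda^2$, with $\mathsf A=1+\|E\|_F$.

In both cases $\|f\|_F\le CK$ on $\Omega$, and the increments of $f$ on the ball of Lemma 2 are at most $C\mathsf A$. The function $\Psi f$, extended by zero, is smooth. By Cauchy's estimates, for $1\le r\le6$,
$$\|\partial_{\alpha_1}\cdots\partial_{\alpha_r}(\Psi f)\|_F\le Cu_{\alpha_1}\cdots u_{\alpha_r}\times\begin{cases}\mathsf A&\text{where }\xi<2\rho,\\ K\log^rT&\text{everywhere.}\end{cases}\tag{8}$$

## Appendix B: Bounded and Gaussian Innovations

Call a law of independent standardized innovations *tame* if each $w_\alpha$ is either standard Gaussian or bounded by $b$. All estimates in this appendix are uniform over tame laws.

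### Quadratic forms

The Hanson–Wright inequality [14] states that, for independent, centered, uniformly sub-Gaussian coordinates,
$$\Pr\big(|w^\top Aw-\mathbb Ew^\top Aw|>t\big)\le2\exp\big(-c\min(t^2/\|A\|_F^2,\ t/\|A\|)\big).$$
Let $\|X\|_F\le1$ and $\|X'\|\le1$. The map $Y\mapsto XY$ on $\mathbb Y$ has Hilbert–Schmidt norm at most $\sqrt T$. By (6), the quadratic form $\langle XZ,\mathcal P(X'Z)\rangle$ in $w$ therefore has $\|A\|\le C/T$ and $\|A\|_F^2\le C/T$. So
$$\Pr\big(|\langle X,\Delta(X')\rangle|>t\big)\le2e^{-cT\min(t,t^2)}.$$
Up to constants, this covers each entry of $E_1$, and $x^\top Ly$ for unit $x,y$. It also covers the bilinear forms of $\Delta$ on each of the $K$ row groups. Using $\frac14$-nets of size $9^{KM}$, we obtain
$$\big\|\|\Delta\|+\|L\|+\|\operatorname{Diag}E_1\|_F\big\|_{L^8}\le C\sqrt\eta,\qquad\big\|\|E_1\|_F\big\|_{L^8}\le CK/\sqrt T.\tag{9}$$

### Concentration

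For bounded Lipschitz $\varphi(w)$ and $\lambda>0$,
$$\operatorname{Ent}(e^{\lambda\varphi})\le\frac{\lambda^2}2\mathbb E\big[e^{\lambda\varphi}\mathcal V(\varphi)\big],\qquad\mathcal V(\varphi)=\sum_{\alpha\ \rm Gaussian}(\partial_\alpha\varphi)^2+\sum_{\alpha\ \rm bounded}\Big(\varphi-\inf_{|w_\alpha|\le b}\varphi\Big)^2.\tag{10}$$
This is the tensorization of the Gaussian and the modified logarithmic Sobolev inequalities [12, Chs. 4–6]. If the right side is at most $(C\lambda^2/T)\mathbb Ee^{\lambda\varphi}$ for $0<\lambda\le\lambda_0$, Herbst's argument gives
$$\log\mathbb Ee^{\lambda(\varphi-\mathbb E\varphi)}\le C\lambda^2/T\qquad(0<\lambda\le\lambda_0).\tag{11}$$

We claim that $\mathcal V(\tilde\xi)\le C/T$. The Gaussian part is controlled by Lemma 2 and (6). If $Z$ is not regular, changing one bounded innovation leaves $\xi>3\rho$, so the bounded part vanishes. If $Z$ is regular, choose $f$ as in Lemma 3 with $f\le\|\Gamma\|$ on $\Omega$ and equality at $Z$. Then $\tilde\xi(Z)-\tilde\xi(Z')\le|f(Z)-f(Z')|$ for $Z'=Z+xU_\alpha$, $|x|\le 2b$, and Lemma 3 proves the claim. Thus
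$$\Pr(\tilde\xi>\mathbb E\tilde\xi+t)\le e^{-cTt^2}.\tag{12}$$
In particular, there is a constant $c_1>0$ such that $\mathbb E\tilde\xi\le\rho/2$ implies
$$\Pr(\xi>\rho)\le e^{-c_1T}.\tag{13}$$

**Lemma 5 (Replacing one source).** *Suppose (13) holds for every tame law. Let $f$ be an observable from Appendix A, and let $\bar a$ be one plus the supremum of $\|\mathsf A1_{\xi\le\rho}\|_{L^2}$ over tame laws. Starting from a tame law, make the innovations of one source Gaussian. Then $\mathbb E[\Psi f]$ changes by at most $C\bar a/\sqrt T$ in Frobenius norm. For $f=f_\omega$ it changes by at most $C\bar a/T$.*

*Proof.* Put $g=\Psi f$, and replace the innovations in $I_k$ one at a time. All intermediate laws are tame.

The Taylor remainders below involve derivatives of $g$ at points obtained from a tame sample by shrinking at most two innovations toward zero. Outside an event of probability $Ce^{-cT}$, the sample has $\xi\le\rho$ and the displacement is below any prescribed constant. The displaced point then has $\xi<2\rho$ and a comparable $\mathsf A$. By (8) and the Cauchy–Schwarz inequality, each such derivative, multiplied by at most the fourth power of an innovation, has expected norm at most $C\bar a\,u_{\alpha_1}\cdots u_{\alpha_r}$.

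Expanding about $w_\alpha=0$, the replacement of $w_\alpha$ changes $\mathbb Eg$ by
$$-\tfrac16\,\mathbb Ew_\alpha^3\ \mathbb E\big[\partial_\alpha^3g|_{w_\alpha=0}\big]+O(\bar au_\alpha^4).\tag{14}$$
This is $O(\bar au_\alpha^3)$, and (6) gives the first claim.

For $f=f_\omega$, sign symmetry makes $g$ even in the innovations of source $k$ jointly. Hence $\partial_\alpha^3g|_{w_\alpha=0}$ is odd in the remaining innovations of that source, and has mean zero when they are all Gaussian. Make them Gaussian one at a time, now using third-order remainders. This shows that
$$\big|\mathbb E[\partial_\alpha^3g|_{w_\alpha=0}]\big|\le C\bar au_\alpha^3\sum_{\beta\in I_k}u_\beta^3\le C\bar au_\alpha^3/\sqrt T.$$
Summing (14) over $I_k$ gives $C\bar a/T$. ∎

**Lemma 6 (Operator-norm control).** *If $\gamma$ is small enough, every tame law satisfies (13) and $\|\tilde\xi\|_{L^8}\le C\sqrt\eta$.*

*Proof.* **Step 1: a weak bound improves itself.** Suppose $\mathbb E\tilde\xi\le\rho/2$ for every tame law, so that (13) holds for all of them. We show that
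$$\mathbb E\tilde\xi\le C_*\sqrt\eta,\tag{15}$$
with $C_*$ independent of $\gamma$.

Let $Y$ be $\operatorname{Off}E$ or $\operatorname{Off}(VV^\top)$, and put $\varphi=\Psi\,x^\top Yy$ for unit vectors $x,y$. Then $|\varphi|\le1$. On $\{\xi\le\rho\}$, the cutoff stays equal to $1$ when one bounded innovation changes. Lemmas 2 and 3 therefore give $\mathcal V(\varphi)\le C/T$ there. Lemmas 2 and 4 and (6) give $\mathcal V(\varphi)\le CK\log^2T$ everywhere. For $\lambda\le c_1T/4$, it follows that
$$\mathbb E[e^{\lambda\varphi}\mathcal V(\varphi)]\le\big(C/T+CK\log^2T\,e^{2\lambda-c_1T}\big)\mathbb Ee^{\lambda\varphi}\le(C/T)\,\mathbb Ee^{\lambda\varphi}.$$
So (11) holds at $\lambda=\sqrt{KT}$ when $\gamma$ is small. Maximizing over $\frac14$-nets for $x$ and $y$ gives
$$\mathbb E\|\Psi Y-\mathbb E[\Psi Y]\|\le C(K/\lambda+\lambda/T)\le C\sqrt\eta.$$

If source $k$ is Gaussian, row group $k$ of $\mathbb E[\Psi Y]$ vanishes by sign symmetry. By Lemma 5, under any tame law each row group has norm at most $C/\sqrt T$. Hence $\|\mathbb E[\Psi Y]\|_F\le C\sqrt\eta$, and $\mathbb E\|\Psi Y\|\le C\sqrt\eta$.

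For the diagonal of $E$, use (3), the bound $\|(\Phi_{kk}+I)^{-1}\|\le1$, and the fact that $\Delta$ acts on row groups separately. On $\{\xi\le\rho\}$ these give
$$\|\operatorname{Diag}E\|\le2\sqrt M(\|\Delta\|+\|E\|^2),\qquad\text{so}\qquad\|E\|\le2\|\operatorname{Off}E\|+C\|\Delta\|.$$
Together with (9) and (13), this proves (15).

**Step 2: adding a source.** For fixed $T$, we prove (15) for all tame laws by induction on $K$. The first $K-1$ sources satisfy the same assumptions. Mark their quantities with primes, and set $\xi'=0$ if $K=1$.

On $\{\xi'\le\rho\}$, extend each block of $G'$ by a diagonal entry $1$ to obtain $G^\circ$. Let $z$ and $v$ be the $M\times MT$ block-diagonal matrices formed by the last rows of the blocks of $Z$ and $\mathcal P(Z)$. Then $V^\circ=\mathcal P(G^\circ Z)$ consists of the rows of $V'$ and of $v$. Define
$$\zeta=\|\Delta\|+\|V'z^\top\|_F+\|V'v^\top\|_F.$$
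The rows of $z$ and $v$ are centered, are independent of the first $K-1$ sources, and have covariances of norm at most $C/T$. Since $\|V'\|_F^2\le CK$, (9) gives $\mathbb E[\zeta1_{\xi'\le\rho}]\le C\sqrt\eta$.

The residual $F(G^\circ,Z)$ vanishes on the old entries. Its new off-diagonal column entries are those of $V'z^\top$, and its last row group is that of $\Delta(I)$. Thus $\|F(G^\circ,Z)\|_F\le C\zeta$. Also $\|\operatorname{Off}(V^\circ V^{\circ\top})\|\le\xi'+2\zeta$.

If $\zeta$ is below a small constant, (7) bounds $\|Z\|$ and hence $\|V^\circ\|$. Lemma 1 then yields a solution with $\|G-G^\circ\|_F+\|V-V^\circ\|_F\le C\zeta$, so $\xi\le\xi'+C\zeta$. Since $\tilde\xi\le3\rho$, in all cases
$$\tilde\xi\le3\tilde\xi'+C\zeta1_{\xi'\le\rho}.$$
By the induction hypothesis, $\mathbb E\tilde\xi\le(3C_*+C)\sqrt\gamma$, which is at most $\rho/2$ for small $\gamma$. Step 1 restores (15) with the same constant $C_*$, closing the induction. The $L^8$ bound follows from (12). ∎

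## Appendix C: Proof of Theorem 1

**Tame laws.** Let $f_\omega^{\rm lin}$ be $f_\omega$ with $L$ in place of $R$. By (4), $|f_\omega-f_\omega^{\rm lin}|\le C\tilde\xi\|E_1\|_F^2$ where $\Psi>0$. Lemma 6 and (9) give
$$|\mathbb E[\Psi f_\omega]-\mathbb Ef^{\rm lin}_\omega|\le C\sqrt\eta\,K^2/T.\tag{16}$$
By (5), $\mathbb Ef_\omega^{\rm lin}$ does not depend on the law of the innovations.

On the other hand, (4) and (9) show that Lemma 5 applies to $f_\omega$ with $\bar a\le C(1+K/\sqrt T)$. Apply it to each source in turn. Writing $\mathbb E_{\rm G}$ for the Gaussian expectation,
$$|\mathbb E[\Psi f_\omega]-\mathbb E_{\rm G}[\Psi f_\omega]|\le C\big(K^{-1}+T^{-1/2}\big)K^2/T.$$
Use this bound when $K\ge T^{1/3}$, and use (16) for both laws otherwise. For every $K\le\gamma T$ we get
$$|\mathbb E[\Psi f_\omega]-\mathbb E_{\rm G}[\Psi f_\omega]|\le CT^{-1/3}K^2/T.\tag{17}$$

**General laws.** Let an innovation $w$ have third and fourth moments $m_3,m_4$, and put $\beta^2=m_4-m_3^2-1=\mathbb E(w^2-m_3w-1)^2\ge0$. The spectral measure at $e_1$ of
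$$\begin{bmatrix}0&1&0\\1&m_3&\beta\\0&\beta&0\end{bmatrix}$$
has moments $0,1,m_3,m_4$. It is supported in $[-b,b]$, because the squared Frobenius norm of this matrix is at most $2m_4\le2\Lambda$. So there is a tame law, with expectation $\mathbb E_*$, that matches four moments of every innovation.

By Lemma 4, the error of the fourth-order Taylor polynomial of $\Psi$ in $w_\alpha$ is at most
$$C\log^5T\,\min(|w_\alpha u_\alpha|^4,|w_\alpha u_\alpha|^5)\le C\log^5T\,|w_\alpha u_\alpha|^{4+\epsilon}.$$
By (8), the same holds for $\Psi f_\omega/K$. Replacing the innovations one at a time and using (6),
$$|\mathbb E\Psi-\mathbb E_*\Psi|+\frac1K|\mathbb E[\Psi f_\omega]-\mathbb E_*[\Psi f_\omega]|\le C\eta T^{-\epsilon/2}\log^5T\le C\eta T^{-\epsilon/3}.\tag{18}$$

With (13), this gives $\mathbb E(1-\Psi)\le C\eta T^{-\epsilon/3}$. Since $\Psi\le1_\Omega$, part (a) follows. Moreover, $|f_\omega|\le CK$ on $\Omega$, so
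$$|\mathbb E[f_\omega1_\Omega]-\mathbb E[\Psi f_\omega]|\le CT^{-\epsilon/3}K^2/T.\tag{19}$$
Now choose $\omega_{ij}^{(m)}=\pm\pi_{ij}^{(m)}$, with the signs of the differences appearing in the relevant distance. Then (17)–(19) give (b), and (16), (18), (19) give (c).

If some $I_k$ is infinite, replace the tail of its series by a Gaussian vector with the same covariance. This leaves $C_k$ unchanged and uses finitely many innovations. As the tail shrinks, the sources converge in distribution. The bounds on $\mathbb E\Psi$ and $\mathbb E[\Psi f_\omega]$ pass to the limit, since both integrands are bounded and continuous. Inequality (19) then follows as before. ∎

## Appendix D: Proof of Theorem 2

By Theorem 1(b) and (19), it suffices to treat Gaussian sources, with $\Psi$ in place of $1_\Omega$. By Theorem 1(c), we may assume that $K$ exceeds a large constant. Write $\|Y\|_*^2=\mathbb E[\Psi\|Y\|_F^2]$.

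**Step 1: the excess is a squared remainder.** The density of $Z$ is proportional to $\exp(-\frac T2\langle Z,\mathcal PZ\rangle)$. For off-diagonal $X\in\mathbb G$, the vector field $Z\mapsto XZ$ has zero divergence. Integration by parts gives, for smooth compactly supported $\varphi$,
$$\mathbb E\,D\varphi[XZ]=T\,\mathbb E\big[\varphi\,\langle X,\Delta(I)\rangle\big].$$
Take $\varphi=\Psi R_{ij}^{(m)}$, whose support is compact by (7).

Equation (2) says that $Y=GZ$ satisfies $\mathcal P(Y)Y^\top=I$. Local uniqueness therefore gives $DG[XZ]=-GX$. Consequently $DR_{ij}^{(m)}[XZ]$ equals $-1$ when $X=e_ie_j^\top$ in block $m$. It equals $(R_{ij}^{(m)})^2$ when $X=e_je_i^\top$ in block $m$, and it vanishes when $X$ lies in another block.

Put $\nu=\mathbb E[\Psi(R_{ij}^{(m)})^2]$. By (13) and Lemma 4,
$$T\,\mathbb E[\varphi\,q_{ij}]=-e_m+\nu e_{M+m}+O(e^{-cT}).$$
Recall that $L_{ij}^{(m)}=-e_m^\top H_{ij}^{-1}q_{ij}$ has variance $[H_{ij}^{-1}]_{mm}/T$. Thus
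$$\mathbb E[\varphi L_{ij}^{(m)}]=\mathbb E(L_{ij}^{(m)})^2+O(\nu/T+e^{-cT}).$$
Expand the square of $R_{ij}^{(m)}-L_{ij}^{(m)}$ and sum over all triples. Since $\|R\|_*^2\le CK^2/T$,
$$\mathbb E[\Psi f_\pi]-\mathbb Ef_\pi^{\rm lin}=\sum_{m,\,i\ne j}\pi_{ij}^{(m)}\,\mathbb E\big[\Psi(R_{ij}^{(m)}-L_{ij}^{(m)})^2\big]+O(K^2/T^2).\tag{20}$$
The quantity $\mathbb Ef_\pi^{\rm lin}$ is of order $K^2/T=K\eta$. It therefore remains to prove
$$c\sqrt K\eta\le\|R-L\|_*\le C\sqrt K\eta.\tag{21}$$
The upper bound follows from (4), (9) and Lemma 6.

**Step 2: reduction to the quadratic term.** Let $W=\operatorname{Off}\big((L^\top)^2-\Delta(L)\big)$ and $Y=E-L$. Where $\Psi>0$, (4) gives
$$\|Y\|_F\le\|\operatorname{Diag}E_1\|_F+C\tilde\xi\|E_1\|_F.$$
Since $\operatorname{Diag}E=\operatorname{Diag}Y$, we also have $\|R-\operatorname{Off}E\|_F\le C\tilde\xi\|Y\|_F$. By (3),
$$\mathcal H(\operatorname{Off}E-L)=\operatorname{Off}\big(\mathcal N(E)-\Delta(E)\big).$$
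Using $E^2-L^2=EY+YL$, we obtain
$$\|\mathcal H(R-L)-W\|_F\le C(\tilde\xi+\|L\|)\|Y\|_F+C\tilde\xi^2\|E_1\|_F.$$
By (9), Lemma 6 and Hölder's inequality,
$$\|\mathcal H(R-L)-W\|_*\le C\big(\eta+\sqrt K\eta^{3/2}\big).\tag{22}$$

**Step 3: the quadratic term does not cancel.** For $i\ne j$, we have $W_{ij}^{(m)}=\sum_{l\notin\{i,j\}}\tau_l$ plus one term, for $l=j$, of $L^2$ norm $O(1/T)$. Here
$$\tau_l=L_{li}^{(m)}L_{jl}^{(m)}-\frac1T\sum_{n=1}^ML_{il}^{(n)}\,s_j^\top\Pi_mP_i\Pi_ns_l=x_l^\top y_l,\qquad x_l=-H_{il}^{-1}q_{il}.$$
Each coordinate of $x_l$ has the form $T^{-1}s_i^\top As_l$, and each coordinate of $y_l$ has the form $T^{-1}s_j^\top As_l$, with $\|A\|\le C$. We have $\operatorname{Cov}(x_l)=H_{il}^{-1}/T\succeq(c/T)I$. One coordinate of $y_l$ is $L_{jl}^{(m)}$, so $\operatorname{Tr}\operatorname{Cov}(y_l)\ge c/T$.

Evaluate $\mathbb E[\tau_l\tau_{l'}]$ by Isserlis' formula. The two copies of $s_i$ must be paired with each other, and likewise the two copies of $s_j$. When $l=l'$, one pairing of the four copies of $s_l$ contributes $\operatorname{Tr}(\operatorname{Cov}(x_l)\operatorname{Cov}(y_l))\ge c/T^2$. The other two pairings, and the only pairing when $l\ne l'$, contribute a bounded number of terms, each equal to $T^{-4}$ times a single trace of eight bounded matrices of order $MT$. These terms are $O(T^{-3})$. Hence
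$$\mathbb E\Big(\sum_l\tau_l\Big)^2\ge c\,\frac{K-2}{T^2}-C\frac{K^2}{T^3}.$$

For large $K$ and small $\gamma$ this gives $\mathbb E\|W\|_F^2\ge cK^3/T^2$. By (9) and (13), inserting $\Psi$ changes this expectation by an exponentially small amount. So $\|W\|_*\ge c\sqrt K\eta$.

The right side of (22) is at most half of this lower bound when $K$ is large and $\gamma$ is small. Since $\|\mathcal H\|\le C$, the lower bound in (21) follows. Dividing (20) by $\mathbb Ef_\pi^{\rm lin}$ completes the proof. ∎
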